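\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\K}{\mathcal{K}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\D}{\Delta}
\newcommand{\liff}{\leftrightarrow}
\newcommand{\forget}{\mathtt{forget}}
\newcommand{\At}{\mathtt{At}}
\newcommand{\size}{\mathtt{size}}
\newcommand{\mid@}{}
\newcommand{\half}{\binom{N}{\lfloor N/2\rfloor}}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{fact}[teo]{Fact}
\theoremstyle{definition}
\newtheorem{de}[teo]{Definition}
\newtheorem{example}{Example}

\title{Polynomial Size Forces Decomposition:\\ Progression of Ground Theories in Languages\\ Closed under Union and Forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
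An agent that acts indefinitely needs a representation of its knowledge that does not grow with the number of executed actions. Decomposition into inseparable components has been proposed as a way to keep progression feasible, but it is easily lost when components share fluents. We show that in a general setting such a decomposition is forced by polynomial size. We consider arbitrary classes of ground theories that contain all literals and are closed under union and forgetting of atoms. For each such class, either some theories on $N$ atoms need $\Omega(2^N/\sqrt N)$ bits under every encoding, or one fixed family of overlapping sets of atoms decomposes all theories of the class into pairwise inseparable components. Each component has constant size, or becomes a system of parity equations once its constantly many shared atoms are fixed. In the second case, if the class is invariant under renaming of objects, every quantifier-free local-effect action that preserves it can be progressed componentwise in polynomial time. For classes generated by finitely many quantifier-free formulas, it is decidable which case holds. This gives a decidable dichotomy for the memory needed by quantifier-free local-effect action theories with observation, forgetting and comparison of atoms. It also gives classes of universal (proper$^+$) theories in which every decomposable theory has finite inseparable components, computable in polynomial time for a fixed signature and axioms of bounded size.
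\end{abstract}

\section{Introduction}

Progression is the basic form of forward reasoning in the situation calculus \cite{LinReiter97,Reiter01}. After an action, the current theory is joined with the effect axioms, and the old values of the changed fluents are forgotten. An agent with an indefinite horizon repeats this step without end, so it matters whether its theory can be kept small. Modularity is a natural source of savings \cite{Amir02}. Ponomaryov and Soutchanski \cite{PS17} proposed to keep the theory decomposed into components that are \emph{inseparable}, i.e., have the same consequences in their common vocabulary. They gave conditions under which such a decomposition survives local-effect actions. Their conditions forbid shared fluents, and their examples show how easily decomposability and inseparability are lost otherwise.

This leaves a more basic question. Is decomposition one of many ways to keep progression feasible, to be abandoned when it turns out to be fragile, or is it the only way? In this paper, we answer the question for every class of ground theories that supports the two operations of which progression consists. We call a class a \emph{modular language} if it contains the literals and is closed under union and forgetting of ground atoms. Nothing is assumed about its syntax or about how its theories are stored.

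Earlier work on the size of progression gives sufficient conditions. Cla{\ss}en and Liu \cite{ClassenLiu26} bound the size of a progression in terms of the theory before the action. Such a bound does not prevent growth along a long sequence of actions. Representations that stay small are known for particular kinds of theories and actions \cite{AmirRussell03,BonetGeffner14,LiuLevesque05}, and particular fragments closed under union and forgetting, such as Krom and affine theories, are studied in knowledge compilation \cite{FargierMarquis08}.

The closest results come from constraint satisfaction. Berman et al.\ \cite{BIMMVW} proved that a relational clone on a finite set has either $2^{N^{O(1)}}$ or $2^{2^{\Omega(N)}}$ relations of arity $N$. The first case is tractable \cite{IMMVW} and includes the clones whose relations decompose into projections of bounded arity \cite{BakerPixley}. The Boolean case goes back to Dalmau \cite{Dalmau99}. Boolean clones with finitely many sorts are determined by disjunctions of parity equations \cite{DavidZhuk,Zhuk17}. All these results assume that every sort has unboundedly many variables, which can be freely substituted for each other. Ground atoms do not behave in this way. An axiom may connect $Faulty(r)$ with $On(x,r)$ without connecting it with $On(x,r')$, and allowing such substitutions can turn a polynomial language into an exponential one (Example~\ref{ex:lamps}). We make no such assumption, and our proofs do not use polymorphisms.

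The paper makes the following contributions.
\begin{enumerate}
\item The theories of a modular language need either polynomially or exponentially many bits, according to whether the clauses belonging to it have bounded length. This also holds for atoms with any fixed finite number of values (Theorem~\ref{thm:gap}).
\item In the polynomial two-valued case, one fixed family of overlapping scopes decomposes \emph{every} theory of the language into inseparable components. A component has constant size or is a guarded system of parity equations (Theorem~\ref{thm:structure}). The components may share fluents, and the scopes never have to be recomputed.
\item If such a language is invariant under renaming of objects, then quantifier-free local-effect actions that preserve it can be progressed componentwise in polynomial time (Theorem~\ref{thm:update}).
\item For languages generated by finitely many quantifier-free formulas, it is decidable which case holds (Theorem~\ref{thm:decide}). For quantifier-free local-effect action theories that can observe, forget and compare atoms, this decides whether the reachable theories need polynomial or exponential memory (Theorem~\ref{thm:bat}).
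\item Universal theories whose instances belong to a polynomial, renaming-invariant language are closed under forgetting of predicates, and their decompositions can be made finite and inseparable (Theorem~\ref{thm:universal} and Corollary~\ref{cor:proper}). For these classes, with a fixed signature and axioms of bounded size, we obtain the tractable decomposition of proper$^+$ theories asked for in \cite{PS17}.
\end{enumerate}

Two of our tools have precedents. The quantifier prefixes in the proof of Theorem~\ref{thm:gap} generalize the signatures of Bulatov and Dalmau \cite{BulatovDalmau}, and in the two-valued case they express order shattering \cite{ARS,LexGame}. The cancellation in Lemma~\ref{lem:support} adapts a device from orbit-finite linear algebra \cite{BKM,GHL}.

We start in Section~\ref{sec:background} with notations and a running example. Section~\ref{sec:forgetting} classifies modular languages, and Section~\ref{sec:progression} applies the classification to progression. Section~\ref{sec:summary} summarizes the results and their limitations.

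\section{Background}\label{sec:background}

\subsection{Conventions and Notations}

We fix a finite relational signature of maximal arity $r\geq 1$ and a countably infinite set of \emph{names}. As in \cite{LakemeyerLevesque02}, the names are pairwise distinct and form the domain. An \emph{atom} is a ground atom other than an equality, and a \emph{world} is a truth assignment to all atoms. For a set $C$ of names, $\At(C)$ is the set of atoms with all arguments in $C$. Note that $N$ atoms mention at most $rN$ names and that $|\At(C)|=O(|C|^r)$. Thus ``polynomial'' means the same for atoms and for names.

A \emph{ground theory} is a finite set of Boolean combinations of atoms. We identify equivalent theories and write the union of $T$ and $T'$ as $T\wedge T'$. A theory is \emph{over} $X$ if it depends only on atoms from $X$. We write $T[v]$ for the result of fixing some atoms according to a valuation $v$. \emph{Forgetting} an atom $p$ gives $\forget(T,p)=T[p=0]\vee T[p=1]$ \cite{LinReiter94}, which we also write as $\exists p\,T$. The \emph{projection} $T|_X$ is the result of forgetting all atoms outside $X$.

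A \emph{clause} is a finite set of literals on distinct atoms, read as their disjunction. An $m$-clause has exactly $m$ literals. A \emph{prime implicate} of $T$ is a minimal clause entailed by $T$.

\begin{fact}[Prime implicates \cite{Quine55}]\label{fact:pi}
A ground theory $T$ is equivalent to the set of its prime implicates. Each of them can be derived by resolution from any set of clauses equivalent to $T$. The prime implicates of $T|_X$ are the prime implicates of $T$ that are over $X$.
\end{fact}

A \emph{parity equation} has the form $p_1\oplus\dots\oplus p_m=c$, where $m\geq0$ and $c\in\{0,1\}$. A theory is \emph{affine} if it is equivalent to a possibly inconsistent system of parity equations.

Two tuples of literals have the same \emph{pattern} if a permutation of names maps one to the other. Tuples of a given length have finitely many patterns. Hence a relation on literals that is invariant under all permutations of names is described by a finite table.

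\subsection{Basic Facts about Decomposability and Inseparability}

In \cite{PS17}, a theory is \emph{$\D$-decomposable} if it is equivalent to the union of two theories whose signatures intersect in $\D$, properly extend $\D$, and together give the signature of the theory. Two theories are \emph{$\D$-inseparable} if they have the same consequences in $\D$. A local-effect action changes single atoms, so we apply these notions to sets of atoms as well. We also allow different pairs of components to share different sets.

\begin{de}[Decomposition along scopes]
Let $\mathcal S$ be a family of sets of atoms, called \emph{scopes}. A theory $T$ is \emph{decomposed along} $\mathcal S$ if $T\equiv\bigwedge_{Y\in\mathcal S}T|_Y$. The projections $T|_Y$ are its \emph{components}.
\end{de}

The component $T|_Y$ entails all consequences of $T$ over $Y$. In particular, any two components $T|_Y$ and $T|_{Y'}$ are $(Y\cap Y')$-inseparable.

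\begin{de}[Modular language]
A class $\K$ of ground theories is a \emph{modular language} if it contains every literal and is closed under union and forgetting of atoms. It is \emph{generic} if it is closed under permutations of names. Its \emph{width} is the supremum of the lengths of the clauses that belong to $\K$. We denote by $\K_X$ the set of its members over $X$ and put
\[
\size_\K(N)=\max_{|X|=N}\log_2|\K_X|.
\]
\end{de}

A modular language contains $\top$ and $\bot$ and is closed under projections. It is also closed under fixing atoms, since $T[p=1]=\exists p\,(T\wedge p)$, and similarly for $p=0$. Up to rounding, $\size_\K(N)$ is the worst-case number of bits used by an optimal encoding, even one tailored to $X$. The width concerns clauses that are \emph{members} of $\K$, not clauses entailed by members. For instance, the affine theories form a language of width $1$, although their prime implicates are arbitrarily long.

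For a finite set $\Gamma$ of quantifier-free formulas with equality and without names, $\K(\Gamma)$ denotes the least modular language containing all ground instances of $\Gamma$. This language is generic.

\subsection{Basics of the Situation Calculus}

A basic action theory ($\mathcal{BAT}$) \cite{Reiter01} has a precondition $\Pi_A(\bar y,s)$ for each action function $A$, and a successor state axiom (SSA)
\[
F(\bar x,do(a,s))\liff \gamma_F^+(\bar x,a,s)\vee\big(F(\bar x,s)\wedge\neg\gamma_F^-(\bar x,a,s)\big)
\]
for each fluent $F$. Here $\gamma_F^\pm$ is a disjunction of formulas $\exists\bar z\,(a=A(\bar y)\wedge\phi)$. We call the theory \emph{quantifier-free local-effect} if the preconditions and the contexts $\phi$ are quantifier-free, the axioms mention no names, and in each disjunct the tuple $\bar y$ contains $\bar x$ and all object variables of $\phi$.

We suppress the situation argument and write $p'$ for the value of a fluent atom $p$ after an action. A ground action $\alpha=A(\bar c)$ reads and changes only atoms from $\At(\bar c)$. Let $\Omega_\alpha$ be the set of fluent atoms among them. Let $\tau_\alpha$ be the conjunction of $\Pi_A(\bar c)$ and the instances of the SSAs that define $p'$ for $p\in\Omega_\alpha$. By \cite[Theorem 3.6]{LiuLakemeyer09}, the \emph{progression} of a ground theory $T$ wrt $\alpha$ is
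\begin{equation}\label{eq:prog}
\forget(T\wedge\tau_\alpha,\ \Omega_\alpha),\quad\text{with each $p'$ renamed to $p$.}
\end{equation}
We include the precondition because the agent learns that the executed action was possible. Progression without this information is the case $\Pi_A=\top$. An outcome of sensing is an action with a precondition and no effects.

\begin{example}[A running example]\label{ex:lamps}
The fluent $On(x,\rho)$ says that lamp $x$ in room $\rho$ is on, and $Faulty(\rho)$ says that the wiring of $\rho$ is faulty. The agent may learn instances of the formulas
\[
Faulty(\rho)\vee\big(On(x,\rho)\oplus On(y,\rho)\oplus On(z,\rho)\big),
\qquad Faulty(\rho)\vee Faulty(\rho').
\]
Let $\Gamma$ consist of these two formulas. The action $flip(x,y,\rho)$, for $x\neq y$, toggles lamp $x$ if lamp $y$ is on. The action $repair(\rho)$ makes $Faulty(\rho)$ false. Both preserve $\K(\Gamma)$. For $flip$, fixing atoms in the first formula gives all parity equations on two or three lamps of a room, and an unused lamp can hold the new value.

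We will see that $\K(\Gamma)$ has polynomial size. It has exponential size if any $Faulty$-atom may be substituted for any other, as in a two-sorted constraint language.
\end{example}

\section{Properties of Forgetting}\label{sec:forgetting}

We first show that closure under union and forgetting leaves no room between polynomial and exponential size. In this theorem only, atoms may take $q\geq2$ values. A literal is then a constraint $x=a$. A $t$-clause is any theory over $t$ atoms that, for some values $a_i\neq b_i$, is false at $\bar a$ and true at all other points of the box $\prod_{i\leq t}\{a_i,b_i\}$. For $q=2$ these are the usual notions. In the proof we view theories as sets of tuples.

\begin{teo}[Size gap]\label{thm:gap}
Let $\K$ be a modular language whose atoms take $q$ values.
\begin{enumerate}
\item If $\K$ has infinite width, then $\size_\K(N)\geq\half$ for all $N$.
\item If $\K$ has finite width $k$ and $|X|=N$, then every strictly increasing chain in $\K_X$ has at most
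$M=\sum_{t\leq k}\binom Nt\binom q2^t$ steps. Consequently, $\size_\K(N)=O(N^{k+1})$.
\end{enumerate}
\end{teo}

\begin{proof}
1) Fixing an atom $x_i$ of a clause to $a_i$ gives a shorter clause. So $\K$ contains an $N$-clause $Q$, and for each $I\subseteq\{1,\dots,N\}$ it contains the theory $Q_I$ obtained by fixing $x_i=a_i$ for $i\notin I$. Let $c_J$ be the point with values $a_i$ on $J$ and $b_i$ outside $J$. If $|I|=|J|=\lfloor N/2\rfloor$, then $Q_I$ is false at $c_J$ iff $I=J$. Hence different families of such $Q_I$ have different conjunctions.

2) Let $X=\{x_1,\dots,x_N\}$. A \emph{test} is a quantifier prefix for $x_1,\dots,x_N$, in this order, in which each quantifier is $\exists x_i$ or $\forall x_i{\in}\{a,b\}$ with $a\neq b$, and at most $k$ quantifiers are universal. There are $M$ tests, and a test true of a relation is true of every larger one. It suffices to show that for $R\subsetneq R'$ in $\K_X$, some test is false of $R$ and true of $R'$.

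We build the test from right to left. At stage $t$ we have a prefix $\delta$ for $x_{j+1},\dots,x_N$ with $t$ universal quantifiers. They bind atoms $\bar y$ and determine a box with a distinguished corner $\bar a$. We also have $G,H\in\K$ over $x_1,\dots,x_j$ and $E\in\K$ over $x_1,\dots,x_j,\bar y$ such that:
\begin{itemize}
\item[(a)] $\delta R=G\subsetneq H\subseteq\delta R'$;
\item[(b)] for $u\in H$ and $\bar c$ in the box, $E(u,\bar c)$ holds iff $\bar c\neq\bar a$ or $u\in G$.
\end{itemize}
At stage $0$ take $j=N$, $G=E=R$ and $H=R'$. At any stage, fixing a tuple $u\in H\setminus G$ in $E$ gives a $t$-clause, so $t\leq k$. If $G$ is empty, then $\exists x_1\cdots\exists x_j\,\delta$ is the required test.

Otherwise choose $u\in H\setminus G$. Let $i$ be least such that $(u_1,\dots,u_i)$ does not extend to a tuple of $G$. Put $a=u_i$, and choose $b$ such that $(u_1,\dots,u_{i-1},b)$ does extend to a tuple of $G$. Writing $\exists$ for $\exists x_{i+1}\cdots\exists x_j$, define $\delta^*=\forall x_i{\in}\{a,b\}\,\exists\,\delta$ and
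\begin{gather*}
G^*=(\exists G)[x_i=a]\wedge(\exists G)[x_i=b],\qquad
H^*=(\exists H)[x_i=a]\wedge(\exists G)[x_i=b],\\
E^*=\exists\,(E\wedge H).
\end{gather*}
The new corner is $(a,\bar a)$. Condition (a) holds because $(u_1,\dots,u_{i-1})\in H^*\setminus G^*$.

To check (b), let $v\in H^*$. Since $(v,b)$ extends to a tuple of $G\subseteq H$, we have $E^*(v,b,\bar c)$ for every $\bar c$ in the old box. Since $(v,a)$ extends to a tuple of $H$, we have $E^*(v,a,\bar c)$ for $\bar c\neq\bar a$. Finally, $E^*(v,a,\bar a)$ holds iff $(v,a)$ extends to a tuple of $G$, i.e., iff $v\in G^*$. Thus we reach stage $t+1$. The process must stop by stage $k$, which proves the bound on chains.

Every set of tuples is contained in a least member of $\K_X$. Starting from $\bot$ and adding missing tuples one at a time, we see that each $R\in\K_X$ is the least member containing some set of at most $M$ tuples. Hence $|\K_X|\leq(q^N+1)^M$.
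\end{proof}

From now on atoms are two-valued, and we determine the structure of languages of finite width. A member of such a language can have long prime implicates. The main observation is that these always come with equivalences between atoms, and equivalences allow one atom to be substituted for another.

\begin{de}[Critical set]
A clause $L$ is a \emph{critical set} of $\K$ if some $R\in\K$ over the atoms of $L$ is false when all literals of $L$ are false, and true whenever exactly one of them is true. We call $R$ a \emph{witness} for $L$. Two literals $\ell,\ell'$ on distinct atoms are \emph{opposed} if $\ell\oplus\ell'\in\K$.
\end{de}

\begin{lem}[Basic properties of critical sets]\label{lem:critical}
Let $\K$ be a modular language.
\begin{enumerate}
\item The critical sets are exactly the prime implicates of members of $\K$. Subsets of critical sets are critical.
\item If $L\cup\{x\}$ and $L'\cup\{\neg x\}$ are critical, where the sets $L$, $L'$, $\{x\}$ have no atoms in common, then $L\cup L'$ is critical.
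\item If $L$ is critical and contains no opposed literals, then the clause $L$ belongs to $\K$.
\end{enumerate}
\end{lem}

\begin{proof}
1) A critical set is a prime implicate of its witness. Conversely, the projection of $T$ to the atoms of a prime implicate is a witness for it. A witness for a subset is obtained by fixing the other literals to false.

2) Let $R$ and $R'$ be the two witnesses, and forget the atom of $x$ in $R\wedge R'$. If all literals of $L\cup L'$ are false, then $R$ requires $x$ and $R'$ requires $\neg x$. If exactly one is true, we satisfy both theories by making $x$ false when that literal is in $L$, and true when it is in $L'$.

3) For $J\subseteq L$, let $R(J)$ be the value of the witness when exactly the literals in $J$ are true. If $R$ is not the clause $L$, choose a minimal nonempty $J$ with $R(J)$ false. Then $J$ contains two literals $\ell,\ell'$. Fix the literals of $L\setminus J$ to false. Let $R_0$ and $R_1$ be obtained by further fixing all literals of $J\setminus\{\ell,\ell'\}$ to false and to true, respectively. Both are true when exactly one of $\ell,\ell'$ is true, by minimality of $J$. Moreover, $R_0$ is false when neither is true, and $R_1$ is false when both are. So $\ell\oplus\ell'=R_0\wedge R_1\in\K$, a contradiction.
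\end{proof}

Write $p\approx q$ if $p=q$ or one of $p\liff q$ and $p\oplus q$ belongs to $\K$. This is an equivalence relation: for transitivity, take the union and forget the middle atom. Its classes are called \emph{blocks}. If $\ell$ is a literal on an atom other than $p$ and $(p\liff\ell)\in\K$, then $\K$ is closed under substituting $\ell$ for $p$, since the result is $\exists p\,(T\wedge(p\liff\ell))$.

A block is \emph{free} if both $p\liff q$ and $p\oplus q$ belong to $\K$ for some two of its atoms. By transitivity the same then holds for any two of its atoms. Suppose that $T\in\K$ omits at least one atom of a free block $Z$. Using that atom as temporary storage, we can rename the $Z$-atoms of $T$ injectively within $Z$ and change their signs, without leaving $\K$.

\begin{de}[Linear block and guard]
Let $Z$ be a block. A literal $\lambda$ on an atom outside $Z$ is a \emph{guard} of $Z$ if $\{\lambda,\ell\}$ is critical for some literal $\ell$ on $Z$. The set of atoms of the guards of $Z$ is denoted by $\D_Z$. If $\K$ has finite width $k$, then $Z$ is \emph{linear} if it is free, has at least $k+2$ atoms, and some critical set of three literals is over $Z$.
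\end{de}

By Lemma~\ref{lem:critical}(1), every critical set that meets $Z$ is over $Z\cup\D_Z$.

\begin{lem}[Theories inside a linear block]\label{lem:affine}
Let $\K$ have finite width $k$, and let $Z$ be a linear block. Then every member of $\K$ over $Z$ is affine.
\end{lem}

\begin{proof}
We first show that $\K$ contains no $2$-clause over $Z$. Otherwise $k\geq2$, so $|Z|\geq4$, and all $2$-clauses over $Z$ belong to $\K$. Let $R(x,y,z)$ be a witness for a critical triple of literals over $Z$. With a fourth atom $u$, replace $R$ by $\exists u\,(R(u,y,z)\wedge(u\to x))$, and do the same for $y$ and $z$. The result is $x\vee y\vee z$. So all $3$-clauses over $Z$ belong to $\K$. From a clause $P\vee u$ and two unused atoms $x,y$ we obtain
\[
\exists u\,\big((P\vee u)\wedge(\neg u\vee x\vee y)\big)=P\vee x\vee y .
\]
Since $|Z|\geq k+2$, repeating this gives a $(k+1)$-clause, a contradiction.

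Now we use induction on the number of atoms. Let $R\in\K$ be over $y_1,\dots,y_m,z\in Z$, and put $R_c=R[z=c]$. The sets of tuples $R_0$, $R_1$ and $R_0\cup R_1$ are affine by induction. If one of $R_0,R_1$ is empty or they are equal, then $R$ is affine. Suppose neither contains the other. A proper affine subspace has at most half of the points, so $R_0$ and $R_1$ are complementary halves of $R_0\cup R_1$. Then $z$ is an affine function of $\bar y$ on this set, and $R$ is again affine.

In the remaining case we have, say, $\varnothing\neq R_1\subsetneq R_0$. Take $a\in R_0\setminus R_1$ and the least $i$ such that $(a_1,\dots,a_i)$ does not extend to a tuple of $R_1$. In $R$, fix $y_1,\dots,y_{i-1}$ as in $a$ and forget $y_{i+1},\dots,y_m$. The result is false exactly at $y_i=a_i$, $z=1$. It is a $2$-clause, which is impossible.
\end{proof}

\begin{lem}[A linear block has few guards]\label{lem:guards}
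Let $\K$ have finite width $k$, and let $Z$ be a linear block. Then $|\D_Z|\leq k-1$, and $\D_Z$ meets no linear block.
\end{lem}

\begin{proof}
Let $\lambda$ be a guard. By Lemma~\ref{lem:critical}(3), we have $\lambda\vee\ell\in\K$ for some literal $\ell$ on $Z$, and hence for all of them. Let $\{x,y,z\}$ be a critical triple over $Z$. Its witness is affine, so it is $x\oplus y\oplus z$. Suppose $P\vee x\in\K$, where the clause $P$ avoids $Z$ and the atom of $\lambda$. Forgetting the atoms of $x$ and $y$ in
\[
(P\vee x)\wedge(\lambda\vee y)\wedge(x\oplus y\oplus z)
\]
gives $P\vee\lambda\vee z$, and then $P\vee\lambda\vee x$ by substitution. Starting with the empty $P$, guards on $m$ distinct atoms yield an $(m+1)$-clause. So $|\D_Z|\leq k-1$. By substitution, $\D_Z$ is a union of blocks, and it is too small to contain a linear one.
\end{proof}

We are ready to formulate the main result. For a language of finite width $k$, put $w=2k^2$. Its \emph{small scopes} are the sets of at most $w$ atoms outside the linear blocks. Its \emph{linear scopes} are the sets $Z\cup\D_Z$, where $Z$ is a linear block.

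\begin{teo}[Permanent decomposition]\label{thm:structure}
Let $\K$ be a modular language of finite width $k$. Then every $T\in\K$ is decomposed along the small and linear scopes of $\K$ into pairwise inseparable components. Moreover:
\begin{enumerate}
\item a linear scope $Z\cup\D_Z$ shares with the other scopes only atoms of $\D_Z$, of which there are fewer than $k$, and its component is affine under each valuation of $\D_Z$;
\item every prime implicate of $T$ is over a single scope, so every clause entailed by $T$ is entailed by one component;
\item for any set $\Omega$ of atoms, shared or not, $\forget(T,\Omega)\equiv\bigwedge_Y\forget(T|_Y,\Omega)$, where $Y$ ranges over the scopes.
\end{enumerate}
\end{teo}

\begin{proof}
Item 1 follows from Lemmas~\ref{lem:affine} and~\ref{lem:guards}. For item 2, let $L$ be critical. If $L$ meets a linear block $Z$, then it is over $Z\cup\D_Z$. Suppose it meets none. Literals from different blocks are not opposed, so by Lemma~\ref{lem:critical}(3), $L$ meets at most $k$ blocks. We claim that it has at most $2k$ literals on each block $Z$.

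If $Z$ is free but not linear, then $|Z|\leq k+1$ or $Z$ carries no critical triple, and the claim holds. If $Z$ is not free, choose a literal $\ell_0\in L$ on $Z$. Divide the literals of $L$ on $Z$ into those opposed to $\ell_0$ and the others. For distinct $\ell,\ell'$ in the same part we have $(\ell\liff\ell')\in\K$, so they are not opposed. By Lemma~\ref{lem:critical}(3), each part has at most $k$ elements. Thus $|L|\leq w$.

The decomposition follows from item 2 and Fact~\ref{fact:pi}. Item 3 is the decomposition of the member $\forget(T,\Omega)$, because forgetting commutes with projection.
\end{proof}

\begin{cor}[Dichotomy for modular languages]\label{cor:dichotomy}
For every modular language $\K$, exactly one of the following holds:
\begin{itemize}
\item $\size_\K(N)\geq\half$ for all $N$;
\item $\size_\K$ is polynomially bounded, $\K$ has finite width, and all its members have the decomposition of Theorem~\ref{thm:structure}.
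\end{itemize}
\end{cor}

Both closure conditions are needed. The theories consisting of literals and at most one further clause are closed under forgetting, and the sets of clauses with at most three literals are closed under union. Both classes have polynomial size, and both have arbitrarily long clauses among their projections.

Next we show that the two cases can be told apart effectively. In the rest of this section, $\K=\K(\Gamma)$ for a finite $\Gamma$. Call a clause \emph{basic} if it has at most one literal or is a subset of a prime implicate of an instance of $\Gamma$.

\begin{lem}[Generating the critical sets]\label{lem:generate}
The critical sets of $\K(\Gamma)$ are exactly the clauses derived from basic ones by the rule of Lemma~\ref{lem:critical}(2) with $L$ and $L'$ nonempty.
\end{lem}

\begin{proof}
Derived clauses are critical by Lemma~\ref{lem:critical}. They are closed under subsets, by induction on derivations: a subset of $L\cup L'$ is either contained in a premise or derived from subsets of the premises. Hence they are closed under ordinary resolution, because a resolvent $L\cup L'$ can be written as $L\cup(L'\setminus L)$.

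Literals and instances of $\Gamma$ are axiomatized by derived clauses, and union preserves this property. By Fact~\ref{fact:pi}, all prime implicates of a theory with this property are derived, so forgetting preserves it too. Thus all prime implicates of members of $\K$ are derived.
\end{proof}

Call a block \emph{long} if it is infinite and free, and some critical triple is over it. This notion does not refer to the width.

\begin{prop}[A criterion for finite width]\label{prop:criterion}
The language $\K(\Gamma)$ has finite width iff the following conditions hold:
\begin{itemize}
\item[(C1)] every long block has finitely many guards, no two of which are complementary;
\item[(C2)] for every long block $Z$, every instance of $\Gamma$ becomes affine whenever all atoms outside $Z$ are fixed;
\item[(C3)] the critical sets that avoid the long blocks have bounded size.
\end{itemize}
\end{prop}

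\begin{proof}
Up to permutations of names there are finitely many blocks. In particular, the finite blocks have bounded size.

Suppose the width is finite. Then long blocks are linear. Lemma~\ref{lem:affine} gives (C2), and Theorem~\ref{thm:structure}(2) gives (C3). The guards are finite in number by Lemma~\ref{lem:guards}. Complementary guards of $Z$ would give $\lambda\vee x$ and $\neg\lambda\vee y$ for distinct $x,y\in Z$, and hence the non-affine member $x\vee y$.

Conversely, assume the three conditions, and let $Z$ be long. We claim that the property in (C2) holds for all $T\in\K$. It holds for literals and is preserved by union and by forgetting an atom of $Z$. Consider forgetting $p\notin Z$. Let $v$ fix the atoms outside $Z\cup\{p\}$, and put $A_c=T[v,p=c]$. It suffices to show that one of the affine sets $A_0,A_1$ contains the other.

Suppose not, and take $a\in A_0\setminus A_1$. The world $(v,p=1,a)$ falsifies a prime implicate of $T$. This clause contains $\neg p$ because $a\in A_0$, and it meets $Z$ because $A_1\neq\varnothing$. So $\neg p$ is a guard of $Z$. By symmetry $p$ is a guard too, contrary to (C1). This proves the claim.

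Consequently, $\K$ contains no $2$-clause over $Z$. A clause of $\K$ that meets $Z$ therefore consists of one literal on $Z$ and some guards of $Z$. Its length is bounded by (C1), uniformly in $Z$. The remaining clauses of $\K$ are bounded by (C3).
\end{proof}

\begin{teo}[Decidability of the dichotomy]\label{thm:decide}
Given a finite set $\Gamma$ of quantifier-free formulas without names, one can decide whether $\K(\Gamma)$ has finite width.
\end{teo}

\begin{proof}
1) In Lemma~\ref{lem:generate}, no premise is longer than the conclusion. So the patterns of critical sets with at most three literals can be computed by finite saturation. Two literals $\ell,\ell'$ are opposed iff both $\{\ell,\ell'\}$ and $\{\neg\ell,\neg\ell'\}$ are critical; for the ``if'' part, take the conjunction of the witnesses. The block of an atom $p$, and likewise its set of guards, is finite iff its elements mention only names from $p$. Thus we can compute the long blocks and their guards, and check (C1). We can also check (C2), since $\Gamma$ has finitely many instances up to renaming.

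2) It remains to decide (C3). For literals, write $x\Rightarrow y$ if there is a sequence $x=u_0,\dots,u_m=y$, with $m\geq0$, in which each $\{\neg u_{i-1},u_i\}$ is a critical pair. This relation is computable by saturation on patterns. We claim:
\begin{equation}\label{eq:pair}
\text{if $x\Rightarrow y$ and $x,y$ are on different atoms, then $\{\neg x,y\}$ is critical.}
\end{equation}
Take a shortest sequence and suppose $m\geq2$. By minimality and Lemma~\ref{lem:critical}(2), we have $u_2=\neg u_0$. Then $m\geq3$, and similarly $u_3=\neg u_1$. But now $\{\neg u_0,u_3\}=\{\neg u_1,u_2\}$ is critical, and the sequence can be shortened. This proves \eqref{eq:pair}.

Consider a tuple of literals $(x,a,y,\lambda)$ together with a set of its names, called \emph{private}. A \emph{copy} of the tuple is obtained by replacing the private names with new ones. The tuple is a \emph{pump} if:
\begin{itemize}
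\item $\{\neg x,a,y\}$ is a critical triple and $a\Rightarrow\lambda$;
\item $y\Rightarrow x^*$, where $x^*$ is the first entry of a copy;
\item $\lambda$ mentions a private name and is not on a long block.
\end{itemize}
There are finitely many patterns to check, so the existence of a pump is decidable. We show that a pump exists iff (C3) fails.

3) Suppose there is a pump. If $a$ and $\lambda$ are on the same atom, we may take $\lambda=a$. Take copies $(x_i,a_i,y_i,\lambda_i)$, $i\geq1$, with pairwise disjoint private names. The atom of $\lambda_i$ occurs in no other copy. We show by induction that $\{\lambda_1,\dots,\lambda_{i-1},x_i\}$ is critical. This is clear for $i=1$.

By Lemma~\ref{lem:critical}(2), we can replace $x_i$ in this set with $a_i,y_i$. The literal $x_{i+1}$ either equals $x_i$ or mentions a private name of copy $i+1$, so it is not on the atom of $a_i$ or $y_i$. By \eqref{eq:pair} we can therefore replace $y_i$ with $x_{i+1}$, and then $a_i$ with $\lambda_i$. This completes the induction, and the sets $\{\lambda_1,\dots,\lambda_i\}$ violate (C3).

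4) Conversely, let $L$ be a large critical set avoiding the long blocks. Its derivation gives a tree whose nodes are basic clauses with at least two literals. Each edge links two complementary occurrences of literals, and the unlinked occurrences correspond bijectively to the elements of $L$. Basic clauses have bounded length. Hence, as $|L|$ grows, there are paths between two unlinked occurrences that pass through arbitrarily many nodes with at least three literals.

At the $i$-th such node, let the path enter through $\neg x_i$ and leave through $y_i$, and let $a_i$ be a third literal. Following the branch that starts at $a_i$, we reach some $\lambda_i\in L$, possibly $a_i$ itself. The $\lambda_i$ are distinct. Any two literals of a node form a critical pair, so $a_i\Rightarrow\lambda_i$, and $y_i\Rightarrow x_j$ for $i<j$.

Many of the tuples $(x_i,a_i,y_i,\lambda_i)$ have the same pattern. By the sunflower lemma \cite{ErdosRado}, a sufficiently large family of sets of bounded size has a large subfamily with equal pairwise intersections. Apply this to the sets of names of the tuples. By the pigeonhole principle, there are $i<j$ such that the common names of the two tuples occupy the same positions. Declare the other names private. Then the $j$-th tuple is a copy of the $i$-th. Since $\lambda_i\neq\lambda_j$, the literal $\lambda_i$ mentions a private name, and we have a pump.
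\end{proof}

\noindent\textbf{Example \ref{ex:lamps} (continuation).}
Atoms $Faulty(\rho)$ occur only positively in $\Gamma$. So the rule of Lemma~\ref{lem:generate} applies only to lamp atoms and stays within one room. The long blocks are the sets $Z_\rho=\{On(x,\rho)\mid x\text{ a name}\}$, and the only guard of $Z_\rho$ is $Faulty(\rho)$. Critical sets avoiding these blocks have at most two literals. By Proposition~\ref{prop:criterion}, the width is finite. Each room has its own component, which shares one fluent atom with the rest of the theory. If $Faulty(\rho')$ could be substituted for $Faulty(\rho)$, then $Z_\rho$ would have infinitely many guards and the size would be exponential.

\section{Properties of Progression}\label{sec:progression}

The scopes in Theorem~\ref{thm:structure} depend only on the language. Therefore any action whose progression preserves the language also preserves the decomposition and the inseparability of its components. We now show that the new components can be computed efficiently.

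Let $\K$ be generic and of finite width. Its blocks, linear blocks and guards are described by finite tables, which we regard as part of the algorithm. Let $T\in\K$ be over a set $X$ of $N$ atoms. The \emph{canonical form} of $T$ consists of:
\begin{itemize}
\item the truth table of $T|_Y$, for each small scope $Y\subseteq X$;
\item a system in reduced echelon form for $(T|_{Z\cup\D_Z})[v]$, for each linear block $Z$ meeting $X$ and each valuation $v$ of $\D_Z$.
\end{itemize}
It determines $T$ and has size polynomial in $N$.

An \emph{update} $U$ on a finite set $\Omega$ of atoms is a binary relation on the valuations of $\Omega$. The models of $U(T)$ are obtained from those of $T$ by changing the values on $\Omega$ according to $U$. Forgetting an atom, observing a literal, and the progression \eqref{eq:prog} in a fixed action theory are all updates on a bounded number of atoms.

\begin{teo}[Componentwise progression]\label{thm:update}
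Fix a generic modular language $\K$ of finite width and a constant $c$. Given the canonical form of $T\in\K$ and an update $U$ on at most $c$ atoms with $U(T)\in\K$, the canonical form of $U(T)$ can be computed in polynomial time. Each new component is computed from a bounded number of old components. Unions of canonical forms, their equivalence, and entailment of clauses are also computable in polynomial time.
\end{teo}

\begin{proof}
Let $W$ be a union of a bounded number of scopes. Every prime implicate of $T|_W$ is over a scope contained in $W$. So $T|_W$ is the conjunction of the boundedly many components with such scopes. Only boundedly many atoms of $W$ lie outside the linear blocks, and after fixing them this conjunction is affine. Thus we can write the models of $T|_W$ as a union of boundedly many affine spaces.

Let $U$ act on $\Omega$, and let $Y$ be a scope. Choose $W\supseteq Y\cup\Omega$ as above. The update neither reads nor changes atoms outside $W$, so
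\[
U(T)|_Y=U(T|_W)|_Y .
\]
Split the affine spaces according to the values on $\Omega$, apply $U$, and project to $Y$ by Gaussian elimination. This represents $U(T)|_Y$ as a union of boundedly many affine spaces. If $Y$ is small, we read off its truth table. If $Y=Z\cup\D_Z$, then under each valuation of $\D_Z$ the union is affine, because $U(T)\in\K$. So it equals its affine hull, which is computable in polynomial time.

To compute a union, add the components of the second theory one at a time. All intermediate theories belong to $\K$. For a component $Q$ with scope $Y'$, choose $W\supseteq Y\cup Y'$ and use $(T\wedge Q)|_Y=(T|_W\wedge Q)|_Y$ in the same way. Equivalence is checked by comparing components. By Theorem~\ref{thm:structure}(2), entailment of a clause can be tested in each component separately.
\end{proof}

The cost of a step depends on the number of atoms in use, but not on the number of preceding actions.

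We now turn from languages to individual action theories. Let $\DD$ be a quantifier-free local-effect $\mathcal{BAT}$. Extend the signature with a primed copy of each fluent. Let $\K_\DD$ be the modular language generated by the formulas $\tau_\alpha$ and $p\liff p'$. These are the instances of finitely many quantifier-free formulas, and every step of \eqref{eq:prog} stays within $\K_\DD$.

\begin{de}[Histories and comparisons]
A \emph{history} is a finite sequence of steps, each of which progresses wrt a ground action, adds an observed literal, or forgets an atom. A theory is \emph{reachable} if some history produces it from the empty theory. Two atoms $p,q$ are \emph{partners} if some ground action without effects has the precondition $p\liff q$. The theory $\DD$ \emph{has comparisons} if every atom has infinitely many partners.
\end{de}

For example, $\DD$ has comparisons if each predicate $P$ has positive arity and has a sensing action that confirms $P(\bar x)\liff P(\bar y)$.

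\begin{teo}[Dichotomy for local-effect $\mathcal{BAT}$s]\label{thm:bat}
Given a quantifier-free local-effect $\mathcal{BAT}$ $\DD$, one can decide whether $\K_\DD$ has finite width.
\begin{enumerate}
\item If it does, then every reachable theory is decomposed along the scopes of $\K_\DD$, and each step of a history can be computed in time polynomial in the number of atoms in use.
\item If it does not and $\DD$ has comparisons, then for every $N$ there is a set of $N$ atoms over which at least $2^{\half}$ inequivalent theories are reachable.
\end{enumerate}
\end{teo}

\begin{proof}
Decidability is Theorem~\ref{thm:decide}. Reachable theories belong to $\K_\DD$, so item 1 follows from Theorems~\ref{thm:structure} and~\ref{thm:update}.

For item 2, suppose that $q$ is a partner of $p$ and does not occur in the current theory. Comparing the two atoms and then forgetting $p$ renames $p$ to $q$. We call this \emph{moving} $p$ to $q$.

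The reachable theories are closed under union. Indeed, let $T_1$ be reachable, and let a history $h$ produce $T_2$. After reaching $T_1$, move its atoms $p$ to distinct partners $p^*$ that occur neither in $T_1$ nor in the steps of $h$. Run $h$. Then compare each $p$ with $p^*$ and forget $p^*$. The result is $T_1\wedge T_2$. Thus the reachable theories form a modular language.

Now take any clause in $\K_\DD$. It is built from finitely many literals and generators. Throughout this construction, replace the primed atoms $p'$ with distinct new partners $p^*$ of $p$. Literals and the formulas $p\liff p^*$ are reachable. To reach the renamed $\tau_\alpha$, compare each $p\in\Omega_\alpha$ with a further new partner $p^\circ$, execute $\alpha$, move each $p$ to $p^*$, and move each $p^\circ$ to $p$. Hence a clause of the same length is reachable. So the language of reachable theories has infinite width, and Theorem~\ref{thm:gap} applies.
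\end{proof}

\begin{example}[Comparisons are needed for the lower bound]\label{ex:pour}
Let the only action be $pour(x,y)$, for $x\neq y$. It gives $Full(y)$ the value $Full(x)\vee Full(y)$ and makes $Full(x)$ false. Every reachable theory is a set of literals. On the other hand, $\K_\DD$ contains $Full(z)\liff Full(x)\vee Full(y)$ for distinct $x,y,z$, and hence positive clauses of every length.
\end{example}

Finally, we allow universal quantifiers. A \emph{universal theory over $\K$} is a finite set of sentences $\forall\bar x\,\varphi$, where $\varphi$ is quantifier-free, may contain names and equality, and has all its ground instances in $\K$. Written in clausal form, these are proper$^+$ theories \cite{LakemeyerLevesque02}. Forgetting a set $\sigma$ of predicates means forgetting all their atoms. In general, the result need not be a finite universal theory. For instance, forgetting $P$ in $\forall x,y\,(E(x,y)\to P(x)\oplus P(y))$ says that $E$ is bipartite. We show that this cannot happen over a generic language of finite width.

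We need a lemma to handle long parity equations. A \emph{$C$-permutation} is a permutation of names that fixes each name in $C$.

\begin{lem}[Sums with few names]\label{lem:support}
Let $C$ be a finite set of names. Let $u$ be a finite formal sum, modulo $2$, of expressions each of which mentions at most $s$ names outside $C$. Then $u=u_0+u_1+\dots+u_m$, where $u_0$ mentions at most $s(s+1)/2$ names outside $C$, and each $u_i$ with $i\geq1$ mentions at most $s(s+3)/2$ names outside $C$ and is a sum of an even number of images of $u$ under $C$-permutations.
\end{lem}

\begin{proof}
Call the names of $u$ outside $C$ \emph{old}. We proceed in rounds $j=s,\dots,1$. Before round $j$ we have a sum $v$ of images of $u$, each term of which mentions at most $j$ old names. Initially $v=u$.

Choose $j$ new names $b_1,\dots,b_j$. For each set $A=\{a_1,\dots,a_j\}$ of $j$ old names, put
\[
u_A=\big(1+(a_1\,b_1)\big)\cdots\big(1+(a_j\,b_j)\big)\,v,
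\]
where $(a\,b)$ exchanges the names $a$ and $b$. The factors commute, so a term of $v$ that omits some $a_i$ cancels. A term that mentions all of $A$ has no other old name. It contributes itself and terms with fewer than $j$ old names. Hence $u_A$ mentions no old names outside $A$, and every term of $v+\sum_Au_A$ has at most $j-1$ old names. We take this sum as the next $v$.

Let $u_0$ be the final $v$, and let the other $u_i$ be the sums $u_A$ from all rounds. In total, $s(s+1)/2$ new names were used.
\end{proof}

A sentence is \emph{normal for $C$} if it has the form
\[
\forall\bar x\,\big(\text{the $\bar x$ are distinct and outside $C$}\ \to\ \psi(\bar x)\big),
\]
where $\psi$ is the canonical form of a member of $\K$, written as a formula, with the names outside $C$ replaced by variables.

\begin{teo}[Forgetting predicates in universal theories]\label{thm:universal}
Fix a generic modular language $\K$ of finite width. There is a constant $b$ with the following property. If $T$ is a universal theory over $\K$ with names in a finite set $C$, and $\sigma$ is a set of predicates, then $\forget(T,\sigma)$ is equivalent to a sentence that is normal for $C$, has at most $b$ variables, and has size polynomial in $|C|$.

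For each fixed $s$, this sentence is computable in polynomial time, provided that every axiom of $T$ has at most $s$ variables and either is normal or has at most $s$ atomic subformulas other than equalities.
\end{teo}

\begin{proof}
1) For a finite set $X$ of atoms, let $T|_X$ describe the restrictions to $X$ of the models of $T$. By propositional compactness, it equals the projection of a finite conjunction of instances, so $T|_X\in\K$. Again by compactness, $T^*=\forget(T,\sigma)$ is equivalent to the set of all $T|_X$ with $X$ finite and free of $\sigma$. By Theorem~\ref{thm:structure}, $T^*$ is therefore axiomatized by its consequences of two kinds. The first are clauses with at most $w$ literals. The second are implications $v\to e$, where $v$ is a valuation of $\D_Z$ and $e$ is a parity equation over a linear block $Z$.

Fix $Z$ and $v$. Let $C_Z$ consist of $C$ and the names of one atom of $Z$. Every $C_Z$-permutation preserves $Z$. Since $\D_Z$ is finite, its atoms mention only names from $C_Z$. The equations $e$ with $T^*\models v\to e$ thus form a vector space invariant under $C_Z$-permutations. Regard an equation as a sum of atoms and possibly the constant $1$. By Lemma~\ref{lem:support}, this space is spanned by equations with at most $r(r+3)/2$ names outside $C_Z$.

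Put $b=\max(rw,\ r+r(r+3)/2)$. Then $T^*$ is axiomatized by its projections to the sets $\At(C\cup B)$, where $B$ consists of $b$ names outside $C$. These projections are images of each other under $C$-permutations. The canonical form of any one of them gives the required sentence.

2) For the algorithm, it suffices to compute the canonical form of $T|_{\At(C\cup B)}$, since the atoms of $\sigma$ can then be forgotten componentwise. Split each axiom according to which variables are equal to each other or to names in $C$. This gives polynomially many axioms normal for $C$. Their instances consist of components on small scopes and of guarded equations.

a) Fix $Z$ and $v$; up to $C$-permutations there are polynomially many choices. Let $E(Z,v)$ be the span of the equations that occur for $Z$ under $v$ in the instances. Let $C'\supseteq C_Z$ be finite, and let $e\in E(Z,v)$ be over $\At(C')$. Write $e$ as the value of a formal sum $u$ of occurrences of equations in instances. Each occurrence is specified by an axiom, a position in it, and at most $s$ names substituted for its variables.

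Apply Lemma~\ref{lem:support} to $u$ and $C'$. Every image of $u$ under a $C'$-permutation has the value $e$. So the $u_i$ with $i\geq1$ have the value $0$, and $u_0$ has the value $e$. Thus $e$ is spanned by the instances over $C'$ and $s(s+1)/2$ further names, which by symmetry can be chosen in advance. For $|C'\setminus C|$ bounded, Gaussian elimination therefore computes in polynomial time the part of $E(Z,v)$ over $\At(C')$. In particular, it decides whether $E(Z,v)$ contains $0=1$.

b) Let $T_0$ consist of the components on small scopes and, for each $Z$, the constraint on $\D_Z$ that excludes the valuations $v$ with $(0=1)\in E(Z,v)$. This constraint is the projection to $\D_Z$ of the conjunction of the components for $Z$, so it belongs to $\K$. The atoms of a linear block occur only in its own components. Hence $T$ and $T_0$ have the same projections to small scopes. Moreover, the projection of $T$ to $Z\cup\D_Z$ is given by $T_0|_{\D_Z}$ together with the spaces $E(Z,v)$.

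c) It remains to compute the clauses with at most $w$ literals entailed by $T_0$. Start with a set $S$ of such clauses that axiomatizes each constraint of $T_0$ over its own atoms. Repeatedly choose a set $W$ of at most $2w$ atoms, and add every clause over $W$ with at most $w$ literals that follows from the clauses of $S$ over $W$. We work up to $C$-permutations, so there are polynomially many clauses and sets $W$, and this takes polynomial time.

We show that $S$ finally contains every clause $P$ with at most $w$ literals that is entailed by a finite conjunction of constraints of $T_0$. We use induction on the number of constraints. Suppose $R\wedge Q\models P$, where $Q$ is the last constraint, and let $W$ consist of the atoms of $P$ and $Q$. Then $R|_W\wedge Q\models P$. Since $R\in\K$ avoids the linear blocks, the prime implicates of $R|_W$ have at most $w$ literals. They belong to $S$ by induction, so $P\in S$. By compactness, $S$ contains all the required clauses.
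\end{proof}

\begin{cor}[Finite inseparable components]\label{cor:proper}
Fix a generic modular language $\K$ of finite width, and consider universal theories over $\K$ given as in Theorem~\ref{thm:universal}. For a set $\D$ of predicates, $\D$-inseparability and $\D$-decomposability are decidable in polynomial time. Every $\D$-decomposable theory has a decomposition into finite $\D$-inseparable components, computable in polynomial time.
\end{cor}

\begin{proof}
Write $T|_\Sigma$ for the result of forgetting all predicates outside $\Sigma$. Such results are first-order sentences, and their equivalence is tested by comparing canonical forms over a common set $\At(C\cup B)$. Two theories are $\D$-inseparable iff their projections to $\D$ are equivalent. The theory $T$ has a decomposition with signatures $\D\cup\Sigma_1$ and $\D\cup\Sigma_2$ iff $T\equiv T|_{\D\cup\Sigma_1}\wedge T|_{\D\cup\Sigma_2}$. These two components are finite and $\D$-inseparable. The signature is fixed, so all partitions can be tried.
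\end{proof}

Theorem~\ref{thm:universal} also gives progression of universal theories, even for some actions with non-local effects. Suppose that the precondition and the SSAs instantiated with $\alpha$, together with the sentences $\forall\bar x\,(F(\bar x)\liff F'(\bar x))$, form a universal theory over $\K$. Then progression consists of unions and forgetting of predicates. After any number of such actions, the theory has size polynomial in the number of names mentioned so far.

\medskip
\noindent\textbf{Example \ref{ex:lamps} (continuation).}
Add the formulas $p\liff p'$ to $\Gamma$; the conditions of Proposition~\ref{prop:criterion} still hold. The initial theory may now contain universal closures of the formulas in $\Gamma$, restricted by equalities. We may also allow an action that toggles \emph{all} lamps of a room if a given lamp is on. Progression remains first-order and of polynomial size along every sequence of actions.

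\section{Summary and Future Work}\label{sec:summary}

We have classified the languages of ground theories that contain the literals and are closed under union and forgetting. In such a language, polynomial size is possible only with a fixed decomposition into inseparable components, and the only components of unbounded size are guarded parity systems. The results are collected in the table below.

\begin{center}\small
\begin{tabular}{|p{5.3cm}|p{6.3cm}|l|}\hline
\textbf{Condition} & \textbf{Result} & \textbf{Reference}\\ \hline
Infinite width & Exponential size under every encoding & Theorem~\ref{thm:gap}\\ \hline
Finite width & Polynomial size; fixed decomposition into inseparable components & Corollary~\ref{cor:dichotomy}\\ \hline
Finite width, generic; bounded updates preserving the language & Componentwise progression in polynomial time & Theorem~\ref{thm:update}\\ \hline
Finitely many quantifier-free generators & Finiteness of the width is decidable & Theorem~\ref{thm:decide}\\ \hline
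Quantifier-free local-effect $\mathcal{BAT}$ with comparisons & Decidable dichotomy for histories with observation and forgetting & Theorem~\ref{thm:bat}\\ \hline
Universal theories over a generic language of finite width & Decompositions can be made finite and inseparable & Corollary~\ref{cor:proper}\\ \hline
\end{tabular}
\end{center}

The results have several limitations. They do not classify representations that are not closed under union. The degrees of the polynomials depend on the language, and we have not determined the complexity of the procedure in Theorem~\ref{thm:decide}. For an action theory without comparisons, finite width of $\K_\DD$ is sufficient but not necessary, as Example~\ref{ex:pour} shows. Corollary~\ref{cor:dichotomy} still applies to the least modular language preserved by its actions, but we do not know how to decide which case holds for that language.

There are two natural directions for future work. For atoms with more than two values we have proved only the size gap, and it remains to find the corresponding decomposition and algorithm. It would also be interesting to treat quantified context conditions and initial theories with existential quantifiers, which are not determined by their projections to finite sets of atoms.

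\end{document}
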